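\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Packing Arbitrary Two-Bar Charts with Asymptotic Ratio Below 7/6}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Two-Bar Charts Packing Problem (2-BCPP) asks for a shortest packing of charts, each made of two adjacent bars, in a strip of unit height. Erzin, Melidi, Nazarenko and Plotnikov showed how to reach length $2\,OPT+1$, where $OPT$ is the optimal length. The smaller ratios published since then require every chart to have a bar higher than $1/2$. For every fixed $\eps>0$, we give a deterministic polynomial algorithm that packs arbitrary two-bar charts within length $(1.165+\eps)\,OPT+C_\eps$, where $C_\eps$ depends only on $\eps$. In particular, length $\frac76\,OPT+O(1)$ is attainable. The additive constant and the degree of the polynomial are large. We also prove that 2-BCPP has no asymptotic polynomial-time approximation scheme unless $P=NP$.
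\end{abstract}

\section{Introduction}
Bar charts packing originates in the planning of oil and gas fields \cite{Invest}. Once launched, a project delivers known volumes in consecutive years, and all projects feed one pipeline of limited throughput. The planner chooses the launch years and wants the last project to end as early as possible.

Geometrically, years are the cells of a strip of height 1, and a project is a bar chart (BC) whose bars must go to consecutive cells. If every BC has two bars, we obtain the Two-Bar Charts Packing Problem (2-BCPP). It was introduced in 2020 by Erzin, Melidi, Nazarenko and Plotnikov \cite{Source}, whose main theorem gives a packing of length at most $2\,OPT+1$ in quadratic time. Later guarantees concern \emph{big} BCs, which have a bar higher than $1/2$. For instances consisting of big BCs, the ratio was lowered to $3/2$ \cite{Big32} and to $16/11$ \cite{Big1611}, and in 2023 the estimate $\frac43\,OPT+\frac23$ was obtained \cite{Big43}. Barkel and Delorme \cite{BD} developed exact methods based on flow models. We know of no published ratio below 2 for arbitrary two-bar charts.

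The nearest classical problems are bin packing and two-dimensional vector packing. For the former, Fernandez de la Vega and Lueker \cite{FL} designed an asymptotic polynomial-time approximation scheme (APTAS) by linear grouping. The latter has no APTAS unless $P=NP$ \cite{Ray,Woeginger}. Bansal, Eli\'a\v{s} and Khan \cite{BEK} approximated it within $3/2+\eps$, and Kulik, Mnich and Shachnai \cite{KMS} reached the asymptotic ratio $4/3+\eps$ with a randomized algorithm. Applying these algorithms to BCs, with two cells per bin, can lose a factor of 2. For example, $n$ BCs with bars $(0.6,0.1)$ need $n$ bins but only $n+1$ cells.

We will also need set packing. Hurkens and Schrijver \cite{HS} analysed local search for its unweighted version. For the weighted version, Berman \cite{Berman} and Berman and Krysta \cite{BK} proposed to guide the search by a power of the weights. The ratio for weighted sets of size three was later reduced to $1.786$ \cite{TW}, and in 2026 to $1.6908$ \cite{TX} and $3/2+\eps$ \cite{WYY}. These results bound a single total weight. We use the idea of powers for a different guarantee, which holds simultaneously for several kinds of sets of different sizes.

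Our main result is a deterministic algorithm, polynomial for every fixed $\eps>0$, that packs arbitrary two-bar charts within length $(1.165+\eps)\,OPT+C_\eps$. It rests on the following observation. A set of BCs that start in the same cell can be rounded to standard sizes if it leaves a little room in one of its two cells, as in \cite{BEK}. Sets that leave no room have to be found exactly, and local search finds a fixed fraction of them. A duality argument shows that making room for all the others lengthens the strip by at most $16.5\%$. We also show that the asymptotic ratio cannot be brought arbitrarily close to 1 unless $P=NP$.

Section 2 contains the definitions. Section 3 presents the local search procedure $LS$. Section 4 describes the packing algorithm $RA$, which calls $LS$, and proves the main theorem. Section 5 rules out an APTAS, and Section 6 lists open questions.

\section{Formulation of the problem}
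An instance is a finite set $S$ of BCs. The first and second bars of BC $i$ have rational heights $a_i,b_i\in(0,1]$, and its \emph{area} is $a_i+b_i$. For $X\subseteq S$, put $a(X)=\sum_{i\in X}a_i$ and $b(X)=\sum_{i\in X}b_i$. Other weights are summed in the same notation. We write $X-i$ for $X\setminus\{i\}$ and $x_+$ for $\max\{x,0\}$.

\begin{definition}
A set $X$ \emph{fits} the size $(A,B)$ if $a(X)\le A$ and $b(X)\le B$.
\end{definition}

\begin{definition}
A \emph{packing} is a partition of $S$ into possibly empty \emph{groups} $S_1,S_2,\ldots$ such that $b(S_{j-1})+a(S_j)\le1$ for all $j\ge1$, where $S_0=\emptyset$. The BCs of $S_j$ occupy cells $j$ and $j+1$. The \emph{length} of the packing is the number of occupied cells.
\end{definition}

\textbf{The goal in 2-BCPP is to find a packing of the least length.}
\medskip

We denote this length by $OPT(S)$, or simply $OPT$. Empty cells can be deleted, so a packing of length $L$ may be assumed to occupy cells $1,\ldots,L$. The total area of the BCs is at most $OPT$. Any set that fits $(1,1)$, in particular a single BC, can be appended to a packing at the cost of two cells. The symbol $O_\eps(1)$ denotes a quantity bounded by a function of $\eps$ alone.

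\section{Local search algorithm $LS$}
Let $\mathcal F_1,\ldots,\mathcal F_N$ be families of subsets of an $n$-element set. The members of $\mathcal F_c$ have \emph{colour} $c$ and a common cardinality $k_c\in\{2,\ldots,K\}$. A subset that lies in several families is treated as several coloured sets. A \emph{selection} $M$ is a collection of pairwise disjoint coloured sets, and $M_c$ is its part of colour $c$. Each colour has a \emph{demand} $m_c\in\{0,\ldots,n\}$ and a \emph{deficit} $d_c=(m_c-|M_c|)_+$.

Algorithm $LS$ has a parameter $t$ and starts from $M=\emptyset$. An \emph{exchange} takes a selection of at most $t$ sets, deletes the members of $M$ that meet them, and inserts them into $M$. The algorithm performs exchanges as long as one of them decreases $\sum_c d_c^2$. There are at most $Nn^2$ steps, so the running time is polynomial for fixed $K$, $N$ and $t$.

Throughout the paper,
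\[
q=0.61,\qquad h_1=0,\qquad h_2=1.311,\qquad h_k=k/1.95\quad(k\ge3).
\]
Define $\mu>0$ by $\mu^q=q^q(1-q)^{1-q}$. Since $\mu^q<0.5124<1/1.95$, $2^{1-q}<1.311$ and $3^q>1.95$, we have
\begin{equation}\label{eq:h}
\max\{k^{1-q},\,k\mu^q\}\le h_k\qquad(k\ge2).
\end{equation}

Given two selections $O$ and $M$, join $P\in O$ and $T\in M$ by an edge if they intersect. A set present in both selections gives two vertices. Let $\Gamma$ denote neighbourhoods in this bipartite graph. The graph has at most $n$ edges, and the degree of a set is at most its cardinality.

\begin{lemma}\label{l:power}
Let $D$ be a positive integer. Suppose that the members of $O$ and $M$ have weights $\lambda\in[0,n]$, and that $\lambda(Y)\le\lambda(\Gamma(Y))$ for every $Y\subseteq O$ with $|Y|\le K^{2D}$. Then
\[
\sum_{P\in O}\lambda_P^q\le\sum_{T\in M}h_{|T|}\lambda_T^q+n^{1+q}D^{-q}.
\]
\end{lemma}
\begin{proof}
We use a recursion of the max-product type and its computation tree (cf.\ \cite{BSS}). For every edge $PT$, put $g^0_{PT}=0$ and
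\[
g^{d+1}_{PT}=\Bigl(\lambda_P-\sum_{T'\in\Gamma(P)-T}\Bigl(\lambda_{T'}-\sum_{P'\in\Gamma(T')-P}g^d_{P'T'}\Bigr)\Bigr)_+ .
\]
By induction, these numbers are non-decreasing in $d$. We claim that
\begin{equation}\label{eq:tree}
\sum_{P\in\Gamma(T_0)}g^d_{PT_0}-\lambda_{T_0}\le0\qquad(T_0\in M,\ d\le D).
\end{equation}
Expand the left-hand side by the recursion, omitting every term $g$ that equals zero. This gives a tree with root labelled $T_0$ and with at most $K^{2D}$ nodes labelled by members of $O$. If $x_P$ and $x_T$ count the nodes labelled $P$ and $T$, the left-hand side equals $\sum_Px_P\lambda_P-\sum_Tx_T\lambda_T$.

A node labelled $P$ has a neighbour labelled $T$ for each $T\in\Gamma(P)$, and the neighbours of a node have distinct labels. Hence $x_T\ge x_P$ for every edge $PT$. For $Y_l=\{P:x_P\ge l\}$ it follows that $\Gamma(Y_l)\subseteq\{T:x_T\ge l\}$. Therefore
\[
\sum_Px_P\lambda_P=\sum_{l\ge1}\lambda(Y_l)\le\sum_{l\ge1}\lambda(\Gamma(Y_l))\le\sum_Tx_T\lambda_T,
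\]
which proves (\ref{eq:tree}).

In particular, the numbers $g^D_{PT}$ sum to at most $n^2$. So we can fix $d<D$ for which the numbers $e_P=\sum_{T\in\Gamma(P)}(g^{d+1}_{PT}-g^d_{PT})$ sum to at most $n^2/D$. By concavity, $\sum_Pe_P^q\le n^{1+q}D^{-q}$. Put
\[
g_{PT}=g^d_{PT},\qquad \sigma_T=\lambda_T-\sum_{P\in\Gamma(T)}g_{PT}\ge0,\qquad \pi_{PT}=(g_{PT}+\mu\sigma_T)^q .
\]
For $T\in M$ with $|T|=k$, concavity and (\ref{eq:h}) give
\begin{equation}\label{eq:T}
\sum_{P\in\Gamma(T)}\pi_{PT}\le k^{1-q}(\lambda_T-\sigma_T+k\mu\sigma_T)^q\le k^{1-q}\max\{1,k\mu\}^q\lambda_T^q\le h_k\lambda_T^q .
\end{equation}

Now take $P\in O$. If $\Gamma(P)=\emptyset$, then $\lambda_P=0$. Otherwise, let $T$ range over $\Gamma(P)$ and put $R=\sum_T\sigma_T-\max_T\sigma_T$. The recursion, applied to the neighbour with the largest $\sigma_T$, yields
\[
\lambda_P\le e_P+\sum_Tg_{PT}+R.
\]
We also have $\sum_T(\mu\sigma_T)^q\ge R^q$. To check this for $R>0$, scale so that $\max_T\sigma_T=1$. Then $\sum_T\sigma_T^q\ge1+R\ge R^q/\mu^q$, where the last step is the weighted inequality of arithmetic and geometric means. By the reverse Minkowski inequality for the exponent $q<1$,
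\[
\Bigl(\sum_T\pi_{PT}\Bigr)^{1/q}\ge\Bigl(\sum_Tg_{PT}^q\Bigr)^{1/q}+\Bigl(\sum_T(\mu\sigma_T)^q\Bigr)^{1/q}\ge\sum_Tg_{PT}+R .
\]
Thus $\lambda_P^q\le e_P^q+\sum_T\pi_{PT}$. Summing over $P$ and using (\ref{eq:T}) completes the proof.\qed
\end{proof}

\begin{lemma}\label{l:LS}
For all $K$, $N$ and $\xi>0$, there are constants $t$ and $C$ with the following property. If some random selection $O$ satisfies $\mathbb E|O_c|\ge h_{k_c}m_c$ for every colour $c$, then $LS$ ends with $\sum_cd_c\le\xi n+C$.
\end{lemma}
\begin{proof}
Choose $D$ with $2D^{-q}\le(\xi/N)^{1+q}$, and put $t=K^{2D}$ and $C_0=(K+1)^2t^2$. Let $M$ be the output of $LS$, and fix an outcome of $O$.

An exchange that inserts $Y\subseteq O$, $|Y|\le t$, changes $|M_c|$ by numbers $\Delta_c$ with $\sum_c\Delta_c^2\le C_0$. The new deficit of colour $c$ is at most $|d_c-\Delta_c|$. The exchange is not improving, so $\sum_c(d_c-\Delta_c)^2\ge\sum_cd_c^2$, and hence $\sum_cd_c\Delta_c\le C_0$.

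Give a set of colour $c$ the weight $d_c$ in $M$ and the weight $(d_c-C_0)_+$ in $O$. The last inequality, applied to the members of $Y$ of positive weight, shows that $\lambda(Y)\le\lambda(\Gamma(Y))$. Lemma~\ref{l:power} now gives
\[
\sum_cd_c^q\bigl(|O_c|-h_{k_c}|M_c|\bigr)\le nC_0^q+n^{1+q}D^{-q}.
\]
The expectation of the left-hand side is at least $\sum_cd_c^{1+q}$. If $n\ge C_0D$, the right-hand side is at most $(\xi n/N)^{1+q}$, so every $d_c\le\xi n/N$. Otherwise $\sum_cd_c\le NC_0D$, and we take this number as $C$.\qed
\end{proof}

\section{2-BCPP}
Fix $\eps\le1/10$ such that $1/\eps$ is an even integer, and put $K=2/\eps$ and $r=1/\eps^2$. The rounding algorithm $RA$ has three stages.

The first stage removes small BCs by merging them. Merging is also the first step in \cite{Source}, but here we merge only BCs of similar shape. Divide the BCs of area at most $\eps$ into $1/\eps$ classes, according to the interval $((l-1)\eps,l\eps]$ that contains $\rho_i=a_i/(a_i+b_i)$. Sort a class by non-decreasing $\rho_i$ if its interval lies in $(0,1/2]$, and by non-increasing $\rho_i$ otherwise. Scan each class, and whenever the set $X$ of collected BCs has area above $\eps$, replace it with one BC $(a(X),b(X))$. The remainders of all classes have total area at most 1 and are put in two separate cells. Call the resulting instance $S'$. All its BCs have area above $\eps$.

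Next, consider the $2r$ numbers $\gamma=(\eps/10)(3K)^{-l}$, $l=1,\ldots,2r$. Their intervals $(\gamma/K,3\gamma)$ are disjoint. So for one such $\gamma$, which we fix, at most $|S'|/r$ BCs have a bar height in the interval. Put each of these BCs in two separate cells. Let $I$ be the set of the remaining BCs, and let $n=|I|$. Every bar in $I$ is either \emph{low} (at most $\gamma/K$) or \emph{high} (at least $3\gamma$). Every BC in $I$ has a high bar, and any group of a packing of $I$ has at most $K$ BCs.

The second stage enumerates all \emph{plans}. A plan consists of the following data.
\begin{enumerate}
\item Numbers $\theta_0,\ldots,\theta_r\in[0,1]$, each equal to $b(X)$ or $b(X)+\gamma$ for some $X\subseteq I$ with $|X|\le K$. A \emph{frame} is a pair $(p,p')\in\{0,\ldots,r\}^2$, and its size is $(1-\theta_p,\theta_{p'})$.
\item A list of at most $(r+1)^2+2rK/\gamma$ \emph{slot sizes} in $[0,1]^2$. Each coordinate is a multiple of $\gamma/K$, a bar height, some $\theta_p$ or some $1-\theta_p$. The \emph{type} of a BC is the set of slot sizes that it fits.
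\item A multiplicity in $\{0,\ldots,n\}$ for each \emph{pattern}. A pattern is a frame together with a multiset of at most $K$ slot sizes whose sum is at most the size of the frame in both coordinates.
\item A demand $m_c\in\{0,\ldots,n\}$ for each \emph{colour} $c$. A colour is a frame together with a multiset of $k_c\in\{2,\ldots,K\}$ types. The family $\mathcal F_c$ consists of the subsets of $I$ that have this multiset of types and fit the frame.
\end{enumerate}
The numbers of patterns and colours are $O_\eps(1)$.

The third stage turns each plan into a packing. Run $LS$ with the parameter $t$ given by Lemma~\ref{l:LS} for $\xi=\eps^2/K$, and discard surplus sets so that $|M_c|\le m_c$. Put each set of $M$ in its own copy of the frame of its colour. Create the prescribed copies of the patterns, and find a maximum matching between their slots and the BCs not covered by $M$. A BC may be matched to any slot that it fits. Each unmatched BC gets two separate cells.

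To arrange the frames, regard a copy of $(p,p')$ as an arc from $p$ to $p'$, in the spirit of the flow models of \cite{BD}. Let $H$ be the largest in-degree or out-degree. Add empty frames until all in-degrees and out-degrees equal $H$. In each connected component, take an Euler circuit and let its frames be consecutive groups. Consecutive frames $(p,p')$ and $(p',p'')$ load their common cell by at most $\theta_{p'}+(1-\theta_{p'})=1$. So the packing is feasible, and the frames occupy at most $(r+1)(H+1)$ cells. Algorithm $RA$ returns the shortest packing found, together with the cells used at the first stage.

\begin{lemma}\label{l:time}
For fixed $\eps$, algorithm $RA$ runs in polynomial time.
\end{lemma}
\begin{proof}
A plan consists of $O_\eps(1)$ numbers, each taken from a set of polynomial size. For each plan, we run $LS$ with constant parameters, find one matching and build Euler circuits in a graph of polynomial size.\qed
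\end{proof}

\begin{lemma}\label{l:merge}
$OPT(S')\le(1+16\eps)\,OPT+10$.
\end{lemma}
\begin{proof}
Take an optimal packing of $S$, and leave the BCs of area above $\eps$ in place. We first place the merged BCs fractionally. Consider a class whose interval lies in $(0,1/2]$; the other classes are symmetric. Lay out its original BCs, except the remainder, in the sorted order as consecutive intervals with lengths equal to their areas. A merged BC is then an interval of length at most $2\eps$.

Send each point $x$ to the group of the original BC that covers $x+2\eps$, if there is one. Let $\rho$ be the ratio of that BC, and let $\bar\rho$ be the ratio of the merged BC that covers $x$. The point $x+2\eps$ belongs to a later merged BC, so
\[
\bar\rho\le\rho,\qquad 1-\bar\rho\le1-\rho+\eps\le(1+2\eps)(1-\rho).
\]
Hence, after all placed fractions are divided by $1+2\eps$, no cell has a larger load than before. Over all classes, the unplaced area is at most $2+2\eps\,OPT$.

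Now maximize the placed area by a linear program. For each merged BC, it has an equation saying that the placed fractions and the unplaced fraction sum to 1. It also has $OPT$ cell constraints. In a basic optimal solution, at most $OPT$ merged BCs have more than one positive variable. Remove these BCs. The merged BCs left out then have total area at most $2+4\eps\,OPT$. Collect them greedily into sets of area at most 1, all but one of area above $1/2$. These sets take at most $16\eps\,OPT+10$ cells.\qed
\end{proof}

To show that a good plan exists, fix an optimal packing $S_1,\ldots,S_L$ of $I$, where $L=OPT(I)$ and $S_L=\emptyset$. We may assume that $I\ne\emptyset$.

\begin{definition}
A \emph{container} is a triple $e=(X_e,A_e,B_e)$, where $X_e$ is a non-empty subset of some $S_j$ and $(A_e,B_e)\in[0,1]^2$ is one of the pairs
\[
(a(X_e),b(X_e)),\qquad(a(X_e)+\gamma,b(X_e)),\qquad(a(X_e),b(X_e)+\gamma).
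\]
It is \emph{rigid} if it has the first form and $|X_e|\ge2$, and \emph{flexible} otherwise.
\end{definition}

Let $\mathcal A$ consist of 0 and all $A_e$, and let $\mathcal B$ consist of 0 and all $B_e$. The following linear program is used only in the analysis. It has a variable $x_e\ge0$ for each container. For $B\in\mathcal B$ and $A\in\mathcal A$ with $B+A\le1$, a variable $z_{BA}\ge0$ counts the cells that offer height $B$ to second bars and height $A$ to first bars.
\begin{gather}
\sum_{B,A}z_{BA}\to\min;\label{lp:obj}\\
\sum_{e:\,i\in X_e}x_e=1,\quad i\in I;\label{lp:cover}\\
\sum_{e:\,A_e=A}x_e\le\sum_Bz_{BA},\quad A\in\mathcal A;\qquad
\sum_{e:\,B_e=B}x_e\le\sum_Az_{BA},\quad B\in\mathcal B;\label{lp:cells}\\
\sum_{e\text{ rigid}:\,X_e\subseteq S_j}h_{|X_e|}\,x_e\le1,\quad j=1,\ldots,L.\label{lp:rigid}
\end{gather}
Constraints (\ref{lp:rigid}) allow only as many rigid containers as $LS$ can find. The program is feasible, since every BC can have its own container. Let $Z$ be its optimal value.

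\begin{lemma}\label{l:plan}
For some plan, the third stage packs $I$ in at most $(1+\eps^2)Z+4\eps^2n+O_\eps(1)$ cells.
\end{lemma}
\begin{proof}
Regard the values of an optimal solution as masses. We may split a container or a cell into finitely many copies that share its mass.

\emph{Frames.} Sort the cells by $B$ and cut them into $r$ parts of mass $Z/r$. Let $\theta_0=0$, and let $\theta_p$ be the largest $B$ in part $p$. A cell of part $p$ has $B\le\theta_p$ and $A\le1-\theta_{p-1}$. By (\ref{lp:cells}), we can attach the left side of each container $e$ to an equal mass of cells with $A=A_e$, and its right side to an equal mass of cells with $B=B_e$, using no cell mass twice in the same role.

If the left side is attached to part $p$ and the right side to part $p'$, give $e$ the frame $(p-1,p')$. The size of this frame is at least $(A_e,B_e)$. The containers whose frames leave a given vertex have mass at most $Z/r$, and so do those whose frames enter it.

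\emph{Slots.} An \emph{occurrence} is a pair $(i,e)$, where $e$ is flexible and $i\in X_e$. It has mass $x_e$. Let $W\le n$ be the total mass of the occurrences. If $|X_e|=1$, give the occurrence a slot of the size of its frame.

For the other occurrences, we round one coordinate and apply linear grouping to the other \cite{BEK,FL}. Consider those with $A_e=a(X_e)+\gamma$. Round $a_i$ up to a multiple $\bar a$ of $\gamma/K$. Sort the occurrences with a given $\bar a$ by non-decreasing $b_i$, and cut them into $r$ parts of equal mass. Give each of them a slot of size $(\bar a,\underline b)$, where $\underline b$ is the least $b_i$ in its part. Treat the occurrences with $B_e=b(X_e)+\gamma$ symmetrically.

The slots of a flexible container $e$ sum to at most $(A_e,B_e)$, so they form a pattern with its frame. Let the multiplicity of a pattern be the total mass of its containers, rounded up. The BCs of each part fit the slots of the next part. Shifting every part to the next one and dropping the last parts, we assign occurrences of mass at least $W-n/r$ to slots that they fit, with mass at most 1 per slot.

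\emph{Demands.} The frame and the types of a rigid container determine its colour. Let $x(c)$ be the mass of the rigid containers of colour $c$, and put $m_c=\lfloor x(c)\rfloor$. This completes the plan.

By (\ref{lp:rigid}), we can choose at most one rigid container from each group $S_j$ so that $e$ is chosen with probability $h_{|X_e|}x_e$. This random selection satisfies the condition of Lemma~\ref{l:LS}. Consequently,
\[
|M_c|\le x(c)\ \text{ for all }c,\qquad\sum_c\bigl(x(c)-|M_c|\bigr)\le\eps^2n/K+O_\eps(1).
\]
By (\ref{lp:cover}) and the first inequality, the number of uncovered BCs of any type is at least the mass of the occurrences of that type. BCs of one type fit the same slots. So the assignment above gives a fractional matching of value at least $W-n/r$ between the uncovered BCs and the slots. The graph is bipartite, so a maximum matching is at least as large.

By (\ref{lp:cover}) and the second inequality, there are at most $W+\eps^2n+O_\eps(1)$ uncovered BCs. Thus at most $2\eps^2n+O_\eps(1)$ remain unmatched. Finally, $H\le Z/r+O_\eps(1)$, so the frames take at most $(1+\eps^2)Z+O_\eps(1)$ cells.\qed
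\end{proof}

The next lemma determines the ratio.

\begin{lemma}\label{l:LP}
$Z\le1.165\,L$.
\end{lemma}
\begin{proof}
\emph{Duality.} An optimal dual solution consists of real numbers $y_i$ and non-negative numbers $F_A,G_B,u_j$, with $Z=y(I)-\sum_ju_j$. They satisfy $F_A+G_B\le1$ whenever $A+B\le1$. They also satisfy $y(X_e)\le F_{A_e}+G_{B_e}$, with $h_{|X_e|}u_j$ added on the right if $e$ is rigid and $X_e\subseteq S_j$.

For $A,B\in[0,1]$, define
\[
F(A)=\max\{F_{A'}:A'\in\mathcal A,\ A'\le A\},\qquad G(B)=1-F(1-B).
\]
Both functions are non-decreasing with values in $[0,1]$. Moreover, $F(A)\ge F_A$ on $\mathcal A$ and $G(B)\ge G_B$ on $\mathcal B$. Hence, if a non-empty set $X\subseteq S_j$ fits $(A,B)\in[0,1]^2$, then
\begin{align}
y(X)&\le F(A)+G(B)+h_{|X|}u_j,\label{d:rigid}\\
y(X)&\le F(A)+G(B)\quad\text{if }a(X)+\gamma\le A\text{ or }b(X)+\gamma\le B.\label{d:flex}
\end{align}

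\emph{Capacities and budgets.} Read the indices modulo $L$. We divide cell $j$ into two \emph{capacities} $B_{j-1}$ and $A_j$ with sum 1. If $S_j$ has no high first bar, put $A_j=a(S_j)$. Otherwise, put $B_{j-1}=b(S_{j-1})$. Then $S_j$ fits $(A_j,B_j)$. Every capacity is \emph{narrow} (at most $\gamma$), \emph{wide} (at least $1-\gamma$) or \emph{medium} (in $[3\gamma,1-3\gamma]$). A cell has either two medium capacities, or one narrow and one wide.

Define the \emph{excess} and the \emph{loss} of group $j$ by
\[
w_j=y(S_j)-F(A_j)-G(B_j),\qquad \ell_j=(w_j-u_j)_+ .
\]
Since $G(B_{j-1})+F(A_j)=1$, we have $Z\le L+\sum_j\ell_j$. Put
\[
\varphi(A)=\begin{cases}F(2\gamma),&A\text{ narrow},\\ F(A-\gamma)+F(A+\gamma)-F(A),&A\text{ medium},\\ F(1-2\gamma),&A\text{ wide},\end{cases}
\]
and define $\psi(B)$ in the same way from $G$. In every cell, $\psi(B_{j-1})+\varphi(A_j)=1$. So the \emph{budgets} $\beta_j=\varphi(A_j)+\psi(B_j)\ge0$ sum to $L$.

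Let $s=F(2\gamma)+G(2\gamma)\in[0,1]$. Let $\delta_j$ be the number of wide capacities among $A_j,B_j$ minus the number of narrow ones. Since $\sum_j\delta_j=0$, it suffices to prove
\begin{equation}\label{eq:goal}
\ell_j\le0.165\,\beta_j+0.075\,s\,\delta_j .
\end{equation}
Fix $j$, drop this index, and write $X=S_j$ and $k=|X|$.

\emph{First bound on the excess.} Suppose that $w>0$. Then $X\ne\emptyset$, and $k\ge2$ by (\ref{d:rigid}). By (\ref{d:flex}), $a(X)>A-\gamma$ and $b(X)>B-\gamma$. So if $A$ is not narrow, $X$ has a high first bar, and similarly for $B$.

Put $\tau=0$ if $A$ is narrow, and $\tau=F(A)-F(A-2\gamma)$ otherwise. Define $\tau'$ in the same way from $G$ and $B$. Take $i\in X$. If $a_i$ is high, (\ref{d:flex}) gives $y(X-i)\le F(A-2\gamma)+G(B)$, that is, $y_i\ge w+\tau$. Likewise, $y_i\ge w+\tau'$ if $b_i$ is high, and $y_i\ge w+\tau+\tau'$ if both bars are high. In particular,
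\begin{equation}\label{eq:yi}
y_i\ge w\qquad(i\in X).
\end{equation}
Summing over $X$ gives $y(X)\ge kw+\tau+\tau'$, or
\[
(k-1)w\le(F(A)-\tau)+(G(B)-\tau').
\]
If $A$ is wide, then $F(A)-\tau\le\varphi(A)$. If $A$ is not wide, then (\ref{d:flex}) gives
\begin{equation}\label{eq:jump}
w\le F(A+\gamma)-F(A),
\end{equation}
and therefore $F(A)-\tau+w\le\varphi(A)$. The same holds for $B$. Thus, if $\nu$ of the two capacities are not wide,
\begin{equation}\label{eq:first}
(k-1+\nu)\,w\le\beta .
\end{equation}

\emph{Second bound on the excess.} Still assuming $w>0$, we show that
\begin{equation}\label{eq:second}
kw\le2+h_{k-1}u .
\end{equation}
For this we find distinct $v,v'\in X$ such that $X-v'$, $\{v\}$ and $X-v$ could stand as three consecutive groups.

Increase the heights in $X$ arbitrarily to numbers $a'_i,b'_i$ with $a'(X)=b'(X)=1$. Choose $v\in X$ with the least $\max\{a'_v,b'_v\}$. The properties used here are symmetric in the two bars, so we may assume $a'_v\ge b'_v$. Some $v'\ne v$ has $b'_{v'}\ge a'_v$. Indeed, otherwise every $i\ne v$ would satisfy $b'_i<a'_v\le\max\{a'_i,b'_i\}$, hence $b'_i<a'_i$, and we would get $b'(X)<a'(X)$. It follows that
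\[
b(X-v')\le1-a_v,\qquad a(X-v)\le1-b_v .
\]
If $b_v$ is high, then $b(X-v)+\gamma\le B$. If $b_v$ is low, then $a_v$ is high and $a(X-v)+\gamma\le1-b_v$. In both cases, (\ref{d:flex}) gives $y(X-v)\le F(1-b_v)+G(B)$. By (\ref{d:rigid}), $y_v\le F(a_v)+G(b_v)$. Adding these inequalities, we get $F(A)+w\le1+F(a_v)$. Now (\ref{eq:yi}) and (\ref{d:rigid}) give
\[
(k-1)w\le y(X-v')\le F(A)+1-F(a_v)+h_{k-1}u\le2-w+h_{k-1}u,
\]
which is (\ref{eq:second}).

\emph{Proof of (\ref{eq:goal}).} Suppose first that $\ell=0$. Only the case $\delta<0$ needs checking. Then neither capacity is wide, so $\beta\ge s$ and the right-hand side of (\ref{eq:goal}) is at least $0.165s-0.15s\ge0$.

Now let $\ell>0$. Then $w>0$, $k\ge2$ and $u=w-\ell$. Since $X$ has a high bar, at most one capacity is narrow. By (\ref{d:rigid}), $w\le h_ku$, so
\[
\ell\le\alpha_kw,\qquad\text{where }\alpha_k=1-1/h_k .
\]
Here $\alpha_2<0.238$, $\alpha_3=0.35$ and $\alpha_4=0.5125$. For $k\ge3$ we have $0.09k+1.95/k\ge2\sqrt{0.1755}>0.835$. Together with the value of $\alpha_2$, this shows that
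\[
\alpha_k\le0.165+0.09k\quad\text{and}\quad\alpha_k\le0.165k\qquad(k\ge2).
\]
There are three cases.
\begin{enumerate}
\item $\delta=-1$. One capacity is narrow and the other is medium. By (\ref{eq:first}), $(k+1)w\le\beta$. By (\ref{eq:jump}) for the medium capacity, $s+w\le\beta$. Hence
\[
\ell\le0.09(k+1)w+0.075w\le0.09\beta+0.075(\beta-s)=0.165\beta-0.075s .
\]
\item $\delta\in\{0,1\}$. Then $\nu\ge1$, and (\ref{eq:first}) gives $\ell\le0.165kw\le0.165\beta$.
\item $\delta=2$. Both capacities are wide and $\beta=2-s$. We need $\ell\le0.33-0.015s$, and this bound is at least $0.315$. From (\ref{eq:first}) and (\ref{eq:second}), using $u=w-\ell$ and $w\ge\ell/\alpha_k$, we obtain
\[
\ell\le\frac{\alpha_k}{k-1}\,(2-s),\qquad
\ell\le\frac{2}{h_{k-1}+(k-h_{k-1})/\alpha_k}.
\]
For $k=2$, the second estimate gives $\ell<0.238$. For $k\ge5$, we have $\alpha_k/(k-1)\le0.1525$, so the first gives $\ell\le0.305$. Let $k\in\{3,4\}$. If $s\ge0.2$, the first estimate gives $\ell\le0.175\cdot1.8=0.315$. If $s<0.2$, we use the second. Its denominator exceeds $6.13$ for $k=3$ and $6.34$ for $k=4$, so $\ell<0.327<0.33-0.015s$.
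\end{enumerate}
This proves (\ref{eq:goal}) and the lemma.\qed
\end{proof}

\begin{theorem}\label{t:main}
For every fixed $\eps\le1/10$ with $1/\eps$ an even integer, algorithm $RA$ runs in deterministic polynomial time and packs any instance of 2-BCPP within length
\[
(1.165+40\eps)\,OPT+O_\eps(1).
\]
In particular, for $\eps=1/24000$ the length is at most $\frac76\,OPT+O(1)$.
\end{theorem}
\begin{proof}
The running time is given by Lemma~\ref{l:time}. Put $L'=OPT(S')$. Then $L\le L'$, and $n\le|S'|\le L'/\eps$ by the area bound. The first stage uses at most $2+2|S'|/r\le2+2\eps L'$ cells. By Lemmas \ref{l:plan} and \ref{l:LP}, the best plan uses at most $1.165(1+\eps^2)L'+4\eps L'+O_\eps(1)$ cells. The total is at most $(1.165+7\eps)L'+O_\eps(1)$. It remains to apply Lemma~\ref{l:merge} and the inequality $(1.165+7\eps)(1+16\eps)\le1.165+40\eps$.\qed
\end{proof}

\begin{remark}
The additive constant and the degree of the running time are very large, so $RA$ is of theoretical interest only. For small $OPT$, the estimate $2\,OPT+1$ of \cite{Source} is the better one. Running both algorithms and keeping the shorter packing gives both guarantees.
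\end{remark}

\section{Inapproximability}
An instance of three-dimensional matching consists of three disjoint $m$-element sets and a set $E$ of triples, each with one element from every set. Petrank \cite{Petrank} proved that there are constants $\eps_0>0$ and $b_0$ for which the following task is NP-hard. Given an instance in which every element lies in at most $b_0$ triples, distinguish the case where $E$ contains $m$ disjoint triples from the case where it contains at most $(1-\eps_0)m$ disjoint triples.

We encode each element in the two bars with opposite signs, as in the reductions for vector packing \cite{Ray,Woeginger}. Large BCs then force the other BCs to align with them.

\begin{theorem}\label{t:hard}
There is $\eps_1>0$ such that, unless $P=NP$, no polynomial algorithm packs every instance of 2-BCPP within length $(1+\eps_1)\,OPT+O(1)$.
\end{theorem}
\begin{proof}
We may assume that $m\le|E|\le b_0m$. Number the elements $1,\ldots,3m$. Put $\eta_i=2^{-i}/100$, and $\eta_e=\sum_{i\in e}\eta_i$ for $e\in E$. For each element $i$ and each triple $e$, create the BCs
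\[
\Bigl(\frac{1+\eta_i}{100},\ \frac{1-\eta_i}{10}\Bigr)\qquad\text{and}\qquad
\Bigl(1-\frac{3+\eta_e}{100},\ 1-\frac{3-\eta_e}{10}\Bigr),
\]
respectively. Add $|E|-m$ \emph{fillers} $(0.025,0.25)$.

If there are $m$ disjoint triples, put each of them in two cells with its elements, and put every other triple in two cells with a filler. This gives $OPT\le2|E|$.

Conversely, all bars of the triples exceed $1/2$, so the triples occupy $2|E|$ distinct cells in any packing. Suppose that the packing has $f$ further cells. The second bar of an element or a filler exceeds $0.099$, so it cannot lie in the first cell of a triple. Each further cell holds at most ten such bars. Hence all but $f_1$ fillers and $f_2$ elements share both cells with a triple, where $f_1+f_2\le10f$.

A triple that holds a filler holds nothing else. Each of the other $m+f_1$ triples holds at most three elements. If $e$ holds three, its two cells force the sum of their $\eta_i$ to be both at most and at least $\eta_e$. So these are exactly the elements of $e$. The triples that hold three elements are therefore disjoint, and their number $m'$ satisfies $3m-f_2\le2(m+f_1)+m'$. Thus $m'\ge m-20f$.

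If there are at most $(1-\eps_0)m$ disjoint triples, it follows that $f\ge\eps_0m/20$, and so $OPT\ge2|E|(1+\eps_0/(40b_0))$. For $\eps_1=\eps_0/(80b_0)$, an algorithm as in the statement would distinguish the two cases for all sufficiently large $|E|$.\qed
\end{proof}

\section{Conclusion}
For arbitrary two-bar charts, the asymptotic ratio 2 of \cite{Source} can be replaced by $1.165+\eps$ for every fixed $\eps>0$. Unless $P=NP$, the infimum of the asymptotic ratios attainable in polynomial time is greater than 1. Its exact value remains open. In our analysis, the bottleneck is a group of three BCs that nearly fills both of its cells.

It would also be useful to obtain a comparable ratio with a practical running time, and to extend the method to charts with more than two bars.

\end{document}
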